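# A Short Proof of the Regret Bound for the Combinatorial Multi-Objective Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Öner, Karakurt, Eryılmaz and Tekin (2018) showed that their algorithm COMO-UCB has Pareto regret $O(NL^3\log T)$ over $T$ steps, when there are $N$ arms and each action uses at most $L$ of them. We give a three-paragraph proof of their finite-time bound, with the same leading term and an additive term that no longer depends on $L$. It consists of one chain of vector inequalities, one pigeonhole count and one union bound. The only external result it uses is the scalar Hoeffding inequality. A few more lines give a sharper dependence on the smallest gap and a gap-free bound for the same algorithm.

## 1. Introduction

A learner in the multi-armed bandit (MAB) problem (Lai & Robbins, 1985) repeatedly samples one of several unknown reward distributions and tries to keep its losses small. In the *combinatorial* version (Gai et al., 2012), it plays a weighted set of arms and sees the reward of each. In the *multi-objective* version (Drugan & Nowé, 2013), rewards are vectors and the loss is a distance to the Pareto front.

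Öner et al. (2018) joined these two models into the COMO-MAB problem. Their main theorem is a logarithmic regret bound for an upper confidence bound (UCB) algorithm called COMO-UCB. Their proof charges each mistake to an auxiliary counter and sums over all sample sizes of all arms in two competing actions. This produces up to $2L$ nested sums per time step, and each term is then split into three events.

This paper shows that these devices are unnecessary. After initialization, a mistake requires either that a rarely observed arm is played or that some estimate lies outside its confidence interval. The first possibility is limited by the sample counts that the algorithm already keeps. The second is an event that does not mention actions. Initialization and these two possibilities give the three terms of the bound.

## 2. Related Work

The finite-time analysis of UCB policies goes back to the UCB1 algorithm of Auer et al. (2002), whose proof sums over the sample sizes of two arms and distinguishes three events. Textbook treatments such as Seldin (2025) instead count the steps in which a confidence interval fails. We follow the second pattern.

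For combinatorial bandits, the auxiliary counters and nested sums come from Gai et al. (2012). Chen et al. (2013, 2016) avoid the nested sums by using one confidence event for all arms, and we borrow that event. Their analysis retains auxiliary counters. Kveton et al. (2015) count plays of under-observed arms with several thresholds, and Wang & Chen (2017) use an amortization argument. Our pigeonhole count is the most elementary case of such counting. These later analyses give sharper bounds, but they concern scalar rewards and do not cover COMO-UCB as stated.

For multi-objective bandits, Drugan & Nowé (2013) introduced Pareto regret and Pareto UCB1. In a generalized linear model, Lu et al. (2019, proof of Theorem 2) bound the gap of an optimistically undominated action by twice its confidence width, up to a Lipschitz constant. Our chain (2) rests on the same observation. The arXiv source file of Öner et al. (2018) also contains a disabled draft in this spirit, which uses a different inflation term and gives a bound proportional to the number of actions. Guan & Xu (2026) obtain logarithmic Pareto regret for a different algorithm, without combinatorial actions.

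The individual ideas used below are therefore known. Our contribution is to reduce them to a short, complete argument that recovers the theorem of Öner et al. with its constants. We know of no earlier proof of that theorem other than the original.

## 3. Problem Description

We use the model of Öner et al. (2018). There are $N$ arms and $D$ objectives. At step $t$, arm $i$ has a reward vector $\boldsymbol X_i(t)\in[0,1]^D$, drawn from a fixed distribution with mean $\boldsymbol\mu_i$. The rewards of a step are independent of the past and of the action chosen for that step. Within a step, arms and objectives may be dependent.

The actions form a finite set $\mathcal A\subset[0,\infty)^N$. Action $\boldsymbol a$ *contains* arm $i$ if $a_i>0$, and its mean is $\boldsymbol\mu_{\boldsymbol a}=\sum_i a_i\boldsymbol\mu_i$. Every arm is contained in some action. Let $L\ge1$ be the largest number of arms in an action, and let $a_{\max}=\max_{\boldsymbol a\in\mathcal A}\max_i a_i$. At step $t$ the learner chooses $\boldsymbol a(t)$ and observes $\boldsymbol X_i(t)$ for each arm $i$ it contains.

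For vectors, $\boldsymbol u\preceq\boldsymbol v$ means $u^{(j)}\le v^{(j)}$ for all $j$, and $\boldsymbol u\overset{*}{\prec}\boldsymbol v$ means $u^{(j)}<v^{(j)}$ for all $j$. A scalar added to a vector is added to every entry.

**Definition 1 (Super Pareto front).** If $\boldsymbol u\overset{*}{\prec}\boldsymbol v$, then $\boldsymbol v$ *super-dominates* $\boldsymbol u$. Two vectors are *incomparable* when this relation holds in neither direction. The *super Pareto front* $\mathcal O^*$ consists of the actions whose mean is not super-dominated by the mean of any action.

**Definition 2 (Gap and regret).** The *gap* $\Delta_{\boldsymbol a}$ is the least $\epsilon\ge0$ for which $\boldsymbol\mu_{\boldsymbol a}+\epsilon$ is incomparable with $\boldsymbol\mu_{\boldsymbol c}$ for every $\boldsymbol c\in\mathcal O^*$. The *Pareto regret* is $\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{\boldsymbol a(t)}$.

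The gap vanishes exactly on $\mathcal O^*$. We assume $\mathcal O^*\ne\mathcal A$, since otherwise there is no regret, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. The next lemma unpacks the definition. Its action $\boldsymbol b$ plays the role of the comparator in the original proof.

**Lemma 1.** *For every $\boldsymbol a\in\mathcal A$ there is $\boldsymbol b\in\mathcal A$ with $\boldsymbol\mu_{\boldsymbol a}+\Delta_{\boldsymbol a}\preceq\boldsymbol\mu_{\boldsymbol b}$.*

*Proof.* Take the largest $g\ge0$ such that $\boldsymbol\mu_{\boldsymbol a}+g\preceq\boldsymbol\mu_{\boldsymbol b}$ for some $\boldsymbol b\in\mathcal A$. By maximality, no action's mean super-dominates $\boldsymbol\mu_{\boldsymbol a}+g$. Nor does $\boldsymbol\mu_{\boldsymbol a}+g$ super-dominate any $\boldsymbol\mu_{\boldsymbol c}$ with $\boldsymbol c\in\mathcal O^*$, since then $\boldsymbol\mu_{\boldsymbol b}$ would too. Hence $\Delta_{\boldsymbol a}\le g$. $\square$

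**Remark (Optional skipping; Doob, 1936).** The successive observations of a fixed arm $i$ are i.i.d. with mean $\boldsymbol\mu_i$. To make this sequence infinite, let every arm be observed at every step after the horizon $T$. Consider the event that the $m$th observation occurs at step $t$ and the earlier ones lie in a given measurable set. This event is decided before the rewards of step $t$ are drawn, so it is independent of $\boldsymbol X_i(t)$. Summing over $t$ proves the claim.

## 4. The COMO-UCB Algorithm

In each step $t=1,\dots,N$, COMO-UCB plays a random action containing arm $t$. For $t>N$, let $m_i(t)$ and $\hat{\boldsymbol\mu}_i(t)$ be the number and the average of the observations of arm $i$ available when $\boldsymbol a(t)$ is chosen. Thus $1\le m_i(t)\le t-1$. Define

$$
\beta_s=(L+1)\log\big(s\sqrt[4]{D}\big),\qquad
C_i(t)=\sqrt{\frac{\beta_{t-1}}{m_i(t)}},\qquad
\boldsymbol U_{\boldsymbol a}(t)=\sum_i a_i\big(\hat{\boldsymbol\mu}_i(t)+C_i(t)\big).
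$$

The algorithm draws $\boldsymbol a(t)$ uniformly from the actions whose index $\boldsymbol U_{\boldsymbol a}(t)$ is not super-dominated by the index of any action.

## 5. Regret Analysis

The following is Theorem 1 of Öner et al. (2018), with their last term $\frac{\pi^2}{3}NL$ reduced to $\frac{\pi^2}{3}N$.

**Theorem 1.** *For every $T\ge1$, COMO-UCB satisfies*

$$
\mathbb E[\mathrm{Reg}(T)]\le\Delta_{\max}\left(\frac{4a_{\max}^2NL^2(L+1)\log(T\sqrt[4]{D})}{\Delta_{\min}^2}+N+\frac{\pi^2}{3}N\right).
$$

*Proof.* We use the inequality of Hoeffding (1963): the average $\bar Y$ of $m$ i.i.d. random variables in $[0,1]$ satisfies

$$
\Pr\Big(|\bar Y-\mathbb E\bar Y|>\sqrt{\beta/m}\Big)\le2e^{-2\beta}\qquad\text{for all }\beta\ge0. \tag{1}
$$

Put $\ell=4a_{\max}^2L^2\beta_T/\Delta_{\min}^2$. Call a step $t$ with $N<t\le T$

- *exploratory* if $\boldsymbol a(t)$ contains an arm $i$ with $m_i(t)\le\ell$;
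- *misleading* if $|\hat\mu_i^{(j)}(t)-\mu_i^{(j)}|>C_i(t)$ for some $i\le N$ and $j\le D$.

**A step of neither kind has no regret.** Suppose that such a step plays $\boldsymbol a$ with $\Delta_{\boldsymbol a}\ge\Delta_{\min}$, and take $\boldsymbol b$ from Lemma 1. Each of the at most $L$ arms in $\boldsymbol a$ has $m_i(t)>\ell$, so $2a_iC_i(t)\le2a_{\max}\sqrt{\beta_T/m_i(t)}<\Delta_{\min}/L$. Since the step is not misleading and the weights are nonnegative,

$$
\boldsymbol U_{\boldsymbol a}(t)\;\preceq\;\boldsymbol\mu_{\boldsymbol a}+2\sum_i a_iC_i(t)\;\overset{*}{\prec}\;\boldsymbol\mu_{\boldsymbol a}+\Delta_{\min}\;\preceq\;\boldsymbol\mu_{\boldsymbol b}\;\preceq\;\boldsymbol U_{\boldsymbol b}(t). \tag{2}
$$

So the algorithm could not have chosen $\boldsymbol a$.

**At most $N\ell$ steps are exploratory.** In each such step, one of the $N$ counts $m_i$ leaves a value in $\{1,\dots,\lfloor\ell\rfloor\}$, and it never returns to that value.

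**In expectation, at most $\pi^2N/3$ steps are misleading.** If step $s+1$ is misleading, then for some $i\le N$, $j\le D$ and $m\le s$, the average of the first $m$ observations of arm $i$ in objective $j$ differs from $\mu_i^{(j)}$ by more than $\sqrt{\beta_s/m}$. By (1) and a union bound over $(i,j,m)$, this has probability at most

$$
2NDs\,\big(s\sqrt[4]{D}\big)^{-2(L+1)}\le2NDs\,\big(s\sqrt[4]{D}\big)^{-4}=2Ns^{-3}.
$$

The sum over $s\ge1$ is at most $2N\sum_{s\ge1}s^{-2}=\pi^2N/3$.

Including the $N$ initialization steps, the expected number of steps with positive regret is at most $N\ell+N+\pi^2N/3$. Each costs at most $\Delta_{\max}$. $\square$

When $D=L=1$ and the weights are one, COMO-UCB is UCB1, so every proof of Theorem 1 also proves a logarithmic bound for UCB1. In that case the argument above is the textbook one. The general case adds only Lemma 1, a sum over the arms of $\boldsymbol a$ in (2), and a factor $D$ in the union bound.

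The argument also covers two points that the original proof passes over. The auxiliary counters there start after step $N$, so they omit the regret of initialization. In addition, concentration is applied there to the arms of the played action and its comparator, whose identities depend on the data. Here initialization is counted, and (1) is applied only to fixed triples $(i,j,m)$.

## 6. Applications of the Analysis

The corollaries of Öner et al. (2018) for multi-user communication, recommendation and routing are substitutions into their theorem, and the same substitutions apply to Theorem 1. Our proof also shows that large gaps are incurred less often than small ones. This gives Pareto analogues of the scalar bounds of Chen et al. (2013). We use a sorting argument, as in Russo & Van Roy (2013).

**Corollary 1.** *Let $B=4a_{\max}^2NL^2(L+1)\log(T\sqrt[4]{D})$. Then COMO-UCB satisfies*

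$$
\mathbb E[\mathrm{Reg}(T)]\le2\min\left\{\frac{B}{\Delta_{\min}},\ \sqrt{BT}\right\}+\Big(1+\frac{\pi^2}{3}\Big)N\Delta_{\max}.
$$

*Proof.* The last term pays for initialization and the misleading steps. Fix a sample path, and let $\delta_1\ge\dots\ge\delta_n>0$ be the positive gaps incurred in the remaining steps. Repeat the first two parts of the proof of Theorem 1 with any $\epsilon>0$ in place of $\Delta_{\min}$. They show that at most $B/\epsilon^2$ of these gaps are at least $\epsilon$.

Taking $\epsilon=\delta_k$ gives $\delta_k\le\sqrt{B/k}$, and hence $\sum_k\delta_k\le2\sqrt{Bn}$. Finally, $n\le T$, and taking $\epsilon=\Delta_{\min}$ gives $n\le B/\Delta_{\min}^2$. $\square$

## 7. Conclusion

We proved the regret bound of Öner et al. (2018) at full strength by counting initialization, exploratory and misleading steps. The proof uses no auxiliary counters and no joint enumeration of sample sizes. It also never uses the uniformity of the draw, so both bounds hold for any rule that picks, from past information, an action whose index is not super-dominated.
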